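\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Vb}{\overline{V}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A Short Convergence Proof for Polynomial Feedback Learning\\
with a $C^{1,1}$ Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Kunisch, V\'asquez-Varas and Walter
on the convergence of learned polynomial feedback laws for infinite horizon
control problems. The hypotheses are theirs: the dynamics are control affine,
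the cost is quadratic in the control, the value function is $C^{1,1}$ on a cube,
and the optimal trajectories from the finitely many training points keep away
from the boundary. The proof consists of one Gronwall estimate, a completion of
the square, and the pigeonhole principle. It needs neither weak compactness nor
escape time estimates. It also yields strong local convergence of the states and
controls along the whole sequence, where the original theorem asserts weak
convergence.
\end{abstract}

\noindent\textbf{Keywords:} Feedback learning, infinite horizon optimal control,
value function, polynomial approximation, strong convergence.

\section{Introduction}

When the value function of a control problem is smooth, its gradient determines
an optimal feedback law. In high dimension this function cannot be computed on a
full grid, and many substitutes have been developed. They include sparse grids
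\citep{KangWilcox}, polynomial solutions of the Hamilton-Jacobi-Bellman (HJB)
equation \citep{KaliseKunisch}, regression on open loop data \citep{AKK}, and
neural networks trained on the closed loop cost \citep{KW}. The method of
\citet{KVW} minimizes a penalized finite horizon closed loop cost over
polynomials. Their main result, Theorem~2 of that paper, says that the horizons,
degrees and penalties can be chosen so that the costs converge to the optimal
value and the controls converge weakly to optimal controls. It assumes that the
value function $V$ is $C^{1,1}$ on the computational domain and that the optimal
training trajectories keep away from its boundary.

Here we prove this theorem, under the same hypotheses, by a shorter and more
elementary argument. The original proof has three analytic parts. The first is a
quantitative lemma which bounds the time at which a perturbed closed loop leaves
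the domain, and the error in the cost on a horizon coupled to the size of the
perturbation. The second is a continuity lemma, proved by compactness in $H^1$.
The third constructs the limit by weak compactness on expanding intervals, a
compact embedding and weak lower semicontinuity. We replace the first two parts
by a single Gronwall estimate on a fixed interval. For the third, we observe that
the limit need not be constructed, since it is the closed loop trajectory of $V$.
Completing the square bounds the deviation of a control from the optimal feedback
on $[0,s]$ by its excess cost plus $V(y(s))$. This last term is small at a
suitable late time $s$, because a long trajectory of bounded cost contains a long
stretch which costs almost nothing. The same Gronwall estimate then concludes the
proof. Compactness is used only in finite dimension.

The closest later result that we know is \citet[Theorem~4.1]{KV24b}, which treats
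a continuum of initial conditions and less regular value functions. There the
horizon is fixed before the ansatz space is chosen, as it is here, but an escape
time argument and weak compactness are still used (Corollary~4.5 and Lemma~4.3 of
that paper). \citet{KV23,KV24a} use the HJB equation to bound the excess cost by
the error in the feedback, and study the controls through their weak limit
points. The first of these papers obtains strongly convergent subsequences for a
fixed finite horizon. We use the bound in the opposite direction. The completion
of the square behind it is classical, see \citet{Willems} for the
linear-quadratic case and \citet{BCD} for dynamic programming.

The role of a late time at which $V$ is small was identified by
\citet[Assumption~2.10]{Rodrigues}, who assumes that such times exist in order to
approximate open loop problems by finite horizon ones. In Section~3.3 of that
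paper they are found by minimizing the running state cost over the second half of
the horizon, provided that this cost dominates $V$. No such domination is
available in our setting, so we select a long interval instead of a point. The
limit of time translates which we then take is familiar from the invariance
principle \citep{LaSalle}. All comparisons and theorem numbers refer to the arXiv
versions of the papers concerned.

Sections~\ref{sec:problem} and~\ref{sec:poly} recall the control problem and the
learning problems. The results are stated in Section~\ref{sec:results}, and the
Appendix contains their complete proofs.

Finally we fix some notation. The Euclidean norm and the induced matrix norm are
written $|\cdot|$, while $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and maximum
norms. The space $C^{1,1}$ consists of the $C^1$ functions with Lipschitz
gradient. For functions defined on intervals $[0,T_k]$ with $T_k\to\infty$,
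convergence in $L^2_{loc}$ or $H^1_{loc}$ means convergence in $L^2(0,T)$ or
$H^1(0,T)$ for every finite $T$.

\section{Statement of the Problem}
\label{sec:problem}

The setting is that of \citet{KVW}. Let $f:\R^d\to\R^d$ be Lipschitz on bounded
sets, let $\ell:\R^d\to[0,\infty)$ be $C^1$, and suppose that $f(0)=0$ and
$\ell(0)=0$. Given $\beta>0$ and $B\in\R^{d\times m}$, the control problem and
its value function are
\begin{equation}\label{eq:control}
V(y_0)=\min_{u\in L^2((0,\infty);\R^m)}J(u,y_0),\qquad
J(u,y_0)=\int_0^\infty\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,
\end{equation}
where
\begin{equation}\label{eq:state}
y'=f(y)+Bu,\qquad y(0)=y_0 .
\end{equation}
The cost is infinite if $y$ does not exist for all times. One may equally define
$V$ as an infimum, see Remark~\ref{rem:inf}.

Let $\Omega=(-l,l)^d$ and fix training points $y_0^1,\dots,y_0^I\in\Omega$. A
function $v\in C^{1,1}(\Ob)$ generates the closed loop problems
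\begin{equation}\label{eq:closed}
y_i'=f(y_i)+Bu_i,\qquad u_i=-\frac1\beta B^\top\nabla v(y_i),\qquad
y_i(0)=y_0^i,\qquad y_i(t)\in\Ob .
\end{equation}
If all $I$ of them are solvable on $[0,T]$, put
\[
\cJ_T(v)=\frac1I\sum_{i=1}^I\int_0^T\Big(\ell(y_i)+\frac\beta2|u_i|^2\Big)dt,
\]
and otherwise put $\cJ_T(v)=\infty$. This quantity is nondecreasing in $T$. With
$\cJ_\infty=\lim_{T\to\infty}\cJ_T$, the learning problem is
\begin{equation}\label{eq:learning}
\min\big\{\cJ_\infty(v):\ v\in C^{1,1}(\Ob),\ v(0)=0,\ \nabla v(0)=0\big\}.
\end{equation}
The standing hypothesis of \citet[Section~3]{KVW} is the following.
\begin{itemize}
\item[(H)] $V\in C^{1,1}(\Ob)$, and for $v=V$ the problems \eqref{eq:closed} have
solutions $(y_i^*,u_i^*)$ on $[0,\infty)$ with $|y_i^*(t)|_\infty\le l-\delta$
for some $\delta>0$ and all $t$ and $i$.
\end{itemize}
We abbreviate $\Vb=\frac1I\sum_{i=1}^IV(y_0^i)$.

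\section{Polynomial Learning Problem}
\label{sec:poly}

For $\alpha\in\N^d$, where $\N=\{0,1,\dots\}$, let
$y^\alpha=\prod_jy_j^{\alpha_j}$. The total degree basis and the hyperbolic cross
basis are
\[
\cB_n=\Big\{y^\alpha:\ \sum_j\alpha_j\le n\Big\},\qquad
\cS_n=\Big\{y^\alpha:\ \prod_j(\alpha_j+1)\le n+1\Big\}.
\]
Any given monomial belongs to both once $n$ is large. For $n\ge2$ let
$X=\{\phi_1,\dots,\phi_M\}$ be $\cB_n\setminus\cB_1$ or $\cS_n\setminus\cB_1$,
and write $\tilde\cJ_T(\theta)=\cJ_T(\sum_j\theta_j\phi_j)$. For
$T\in(0,\infty)$, $\gamma>0$ and $r\in[0,1]$, the polynomial learning problem is
\begin{equation}\label{eq:poly}
\min_{\theta\in\R^M}\ \tilde\cJ_T(\theta)+P_{\gamma,r}(\theta),\qquad
P_{\gamma,r}(\theta)=\gamma\Big(\frac{1-r}2|\theta|^2+r|\theta|_1\Big).
\end{equation}

Like the original proof, ours uses the Weierstrass theorem in the following form:
for each $g\in C^1(\Ob)$ there are polynomials $p_k$ with $p_k\to g$ and
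$\nabla p_k\to\nabla g$ uniformly on $\Ob$. The Bernstein polynomials of $g$ have
this property \citep{VV}.

\section{Existence and Convergence}
\label{sec:results}

We first record the classical verification theorem. It is taken as known in
\citet{KVW}, and we include its proof only for completeness.

\begin{prop}\label{prop:verification}
Assume \textup{(H)}. Then $u_i^*$ is the unique solution of \eqref{eq:control}
for $y_0=y_0^i$. Moreover $V$ solves \eqref{eq:learning}, and the value of
\eqref{eq:learning} is $\Vb$.
\end{prop}

The next result selects the degree and the penalty for a given horizon.

\begin{theo}\label{theo:existence}
Assume \textup{(H)}. For every $T\in(0,\infty)$ there are $n(T)\ge2$ and
$\gamma(T)>0$ with the following property. If $n\ge n(T)$,
$0<\gamma\le\gamma(T)$ and $r\in[0,1]$, then for either choice of $X$ problem
\eqref{eq:poly} has a solution, and each solution $\theta$ satisfies
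\begin{equation}\label{eq:upper}
\tilde\cJ_T(\theta)\le\Vb+\frac1T .
\end{equation}
\end{theo}

Every such selection converges as the horizon grows.

\begin{theo}\label{theo:convergence}
Assume \textup{(H)}. Let $T_k\in(0,\infty)$ tend to infinity, and let
$n_k\ge n(T_k)$, $0<\gamma_k\le\gamma(T_k)$ and $r_k\in[0,1]$. Let $X_k$ be
$\cB_{n_k}\setminus\cB_1$ or $\cS_{n_k}\setminus\cB_1$, and let $\theta^k$ be any
solution of \eqref{eq:poly} with these data. Denote by $v_k$ the corresponding
polynomial and by $(y_i^k,u_i^k)$ the solutions of \eqref{eq:closed} on $[0,T_k]$
for $v=v_k$. Then $\tilde\cJ_{T_k}(\theta^k)$ converges to the value of
\eqref{eq:learning}, and for $i=1,\dots,I$
\begin{equation}\label{eq:strong}
y_i^k\to y_i^*\ \text{ strongly in }H^1_{loc},\qquad
u_i^k\to u_i^*\ \text{ strongly in }L^2_{loc},
\end{equation}
where $u_i^*$ is the optimal control for $y_0^i$ and $y_i^*$ is its state.
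\end{theo}

The choice $T_k=k$, $n_k=\max\{k,n(k)\}$, $\gamma_k=\min\{1/k,\gamma(k)\}$ has
$T_k\to\infty$, $n_k\to\infty$ and $\gamma_k\to0$. It therefore gives
\citet[Theorem~2]{KVW} in full, for both bases.

\begin{rem}
The proof of Theorem~\ref{theo:convergence} uses only that $v_k\in C^{1,1}(\Ob)$
and $\limsup_k\cJ_{T_k}(v_k)\le\Vb$. Hence the conclusion persists if $\theta^k$
minimizes \eqref{eq:poly} only up to an error in the objective which tends to
zero.
\end{rem}

\section{Conclusion}

Under hypothesis (H), existence and convergence for the polynomial learning
problem follow from one stability estimate, once the square has been completed
and a time interval of small cost has been selected. The argument uses the
Lipschitz continuity of $\nabla V$, so it does not replace the results of
\citet{KV24a,KV24b} for nonsmooth value functions. Like the original theorem,
Theorem~\ref{theo:convergence} asserts no rate. The explicit relation between
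horizon and approximation error which appears inside the original proof is not
needed here and is not reproduced.

\appendix
\section*{Appendix}

We start with a standard truncation. Let $\pi$ be the nearest point projection
of $\R^d$ onto $\Ob$, which is $1$-Lipschitz. For $v\in C^{1,1}(\Ob)$ set
\[
F(y)=f(\pi y),\qquad L(y,u)=\ell(\pi y)+\frac\beta2|u|^2,\qquad
U_v(y)=-\frac1\beta B^\top\nabla v(\pi y).
\]
A \emph{pair} on $[0,T]$ is a solution $(y,u)\in H^1(0,T)\times L^2(0,T)$ of
$y'=F(y)+Bu$, and its \emph{cost} is $\int_0^TL(y,u)\,dt$. It is
\emph{admissible} if $y$ stays in $\Ob$, in which case its equation and its cost
are the original ones. The symbol $V$ always denotes the value function of the
original problem.

The field $F+BU_v$ is globally Lipschitz. Hence from each initial point there is
exactly one \emph{closed loop pair} $(y,U_v(y))$ of $v$, defined for all $t\ge0$.
If the closed loop pairs from $y_0^1,\dots,y_0^I$ are all admissible on $[0,T]$,
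then $\cJ_T(v)$ is the mean of their costs. Otherwise it is infinite.

\begin{lemma}\label{lem:stability}
Let $T<\infty$ and let $(y,u)$ be a closed loop pair of $v\in C^{1,1}(\Ob)$. Let
$(y_k,u_k)$ be pairs on $[0,T]$ with
\[
y_k(0)\to y(0)\qquad\text{and}\qquad w_k:=u_k-U_v(y_k)\to0\ \text{ in }L^2(0,T).
\]
Then $y_k\to y$ uniformly and in $H^1(0,T)$, and $u_k\to u$ in $L^2(0,T)$. In
particular the costs converge to that of $(y,u)$, and $(y,u)$ is admissible on
$[0,T]$ if infinitely many $(y_k,u_k)$ are.
\end{lemma}

\begin{proof}
Let $\lambda$ be a Lipschitz constant of $G=F+BU_v$. Since $y'=G(y)$ and
$y_k'=G(y_k)+Bw_k$, Gronwall's inequality gives
\[
\max_{[0,T]}|y_k-y|\le
e^{\lambda T}\Big(|y_k(0)-y(0)|+|B|\sqrt T\,\|w_k\|_{L^2(0,T)}\Big)\to0 .
\]
Therefore $y_k'=G(y_k)+Bw_k\to y'$ and $u_k=U_v(y_k)+w_k\to u$ in $L^2(0,T)$.
\end{proof}

\begin{lemma}\label{lem:square}
Assume \textup{(H)}. Every admissible pair on $[0,T]$ satisfies
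\begin{equation}\label{eq:square}
V(y(0))+\frac\beta2\int_0^T|u-U_V(y)|^2dt\le\int_0^TL(y,u)\,dt+V(y(T)).
\end{equation}
\end{lemma}

\begin{proof}
Put $H(x,a)=L(x,a)+\nabla V(x)^\top(f(x)+Ba)$. Let $z$ be the state starting at
$x\in\Omega$ under a constant control $a\in\R^m$. Concatenating controls gives
$V(x)\le\int_0^hL(z,a)\,dt+V(z(h))$ for small $h\ge0$, and differentiating at
$h=0$ gives $H(x,a)\ge0$. By continuity this also holds for $x\in\Ob$. Completing
the square,
\[
H(x,a)=H(x,U_V(x))+\frac\beta2|a-U_V(x)|^2\ge\frac\beta2|a-U_V(x)|^2 .
\]
Along an admissible pair $H(y,u)=L(y,u)+\frac{d}{dt}V(y)$ almost everywhere, and
integration yields \eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:verification}]
Let $u$ be optimal for $y_0^i$, with state $y$, and suppose that $y$ stays in
$\Ob$ up to time $T$. Since $V(y(T))$ is at most the cost incurred after $T$, the
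right side of \eqref{eq:square} is at most $J(u,y_0^i)=V(y_0^i)$. Thus $u=U_V(y)$
and $y=y_i^*$ on $[0,T]$. By (H), $y$ can then have no first contact with
$\partial\Omega$. So $T$ is arbitrary, $u=u_i^*$, and $\cJ_\infty(V)=\Vb$. The
definition of $V$ gives $\cJ_\infty(v)\ge\Vb$ for every $v$. Finally
$V\ge0=V(0)$ implies $\nabla V(0)=0$, so $V$ solves \eqref{eq:learning}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:existence}]
Let $v_k,v\in C^{1,1}(\Ob)$ with $v_k\to v$ in the $C^1$ norm. The closed loop
pairs $(y_k,u_k)$ of $v_k$ from a training point satisfy
$|u_k-U_v(y_k)|\le\sup|U_{v_k}-U_v|\to0$, so Lemma~\ref{lem:stability} applies.
It shows that $\cJ_T(v)\le\liminf_k\cJ_T(v_k)$. If $v=V$, then by (H) and uniform
convergence these pairs are admissible on $[0,T]$ for large $k$, and so
$\cJ_T(v_k)\to\cJ_T(V)\le\Vb$.

Take polynomials converging to $V$ in $C^1(\Ob)$. Since $V(0)=0$ and
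$\nabla V(0)=0$, they still converge to $V$ after their constant and linear terms
are deleted. One of the resulting polynomials $p$ therefore has
$\cJ_T(p)<\Vb+1/T$. Choose $n(T)$ so that $p$ lies in the span of either basis
$X$ for all $n\ge n(T)$. The norms of its coefficient vector $\vartheta$ do not
depend on $X$, and
$P_{\gamma,r}(\vartheta)\le\gamma(|\vartheta|^2+|\vartheta|_1)$. Hence there is
$\gamma(T)>0$ such that the objective of \eqref{eq:poly} at $\vartheta$ is less
than $\Vb+1/T$ whenever $\gamma\le\gamma(T)$.

This objective is lower semicontinuous on $\R^M$ by the first paragraph, and it
is coercive because of the penalty. So it attains its minimum, and each minimizer
satisfies \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:convergence}]
By \eqref{eq:upper}, the pairs $(y_i^k,u_i^k)$ are admissible on $[0,T_k]$ and
their costs are bounded by a constant $C$.

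\emph{Step 1.} Fix $i$ and cut $[T_k/2,T_k]$ into $\lceil\sqrt{T_k}\,\rceil$
intervals of equal length. Select one on which $(y_i^k,u_i^k)$ has least cost,
and let $s_i^k$ be its left endpoint. The length of this interval tends to
infinity, and its cost is at most $C/\sqrt{T_k}$. We claim that
\begin{equation}\label{eq:small}
V(y_i^k(s_i^k))\to0 .
\end{equation}
As $V$ is continuous on the compact set $\Ob$, it suffices to show that $V(x)=0$
whenever $y_i^k(s_i^k)\to x$ along a subsequence. Fix $T<\infty$. For large $k$
the translates $(y_i^k,u_i^k)(s_i^k+\cdot)$ are admissible pairs on $[0,T]$.
Their costs tend to zero, and hence their controls tend to zero in $L^2(0,T)$. By
Lemma~\ref{lem:stability} with $v=0$, the uncontrolled trajectory from $x$ is
admissible and has zero cost on $[0,T]$. Since $T$ is arbitrary,
$0\le V(x)\le J(0,x)=0$.

\emph{Step 2.} Apply Lemma~\ref{lem:square} on $[0,s_i^k]$ and average over $i$.
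With $L\ge0$, \eqref{eq:upper} and \eqref{eq:small} we obtain
\[
\Vb+\frac{\beta}{2I}\sum_{i=1}^I\int_0^{s_i^k}|u_i^k-U_V(y_i^k)|^2dt
\ \le\ \tilde\cJ_{T_k}(\theta^k)+\frac1I\sum_{i=1}^IV(y_i^k(s_i^k))
\ \le\ \Vb+o(1).
\]
Consequently $\tilde\cJ_{T_k}(\theta^k)\to\Vb$, and each of the integrals tends
to zero. Because $s_i^k\to\infty$, Lemma~\ref{lem:stability} with $v=V$ applies
on every finite interval and gives \eqref{eq:strong}. By
Proposition~\ref{prop:verification}, $\Vb$ is the value of \eqref{eq:learning}
and $u_i^*$ is optimal.
\end{proof}

\begin{rem}\label{rem:inf}
In \eqref{eq:control} we wrote a minimum, following \citet{KVW}. Its attainment
was used only at the training points, in Proposition~\ref{prop:verification}, and
there it follows from (H) if $V$ is defined as an infimum. Indeed, let
$J(u_k,y_0^i)\to V(y_0^i)$. Follow $u_k$ until its state first meets
$\partial\Omega$, and switch to the feedback $U_V$ from then on. By
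Lemma~\ref{lem:square}, the resulting pairs satisfy the hypothesis of
Lemma~\ref{lem:stability} for $v=V$, with
$\frac\beta2\|w_k\|_{L^2(0,T)}^2\le J(u_k,y_0^i)-V(y_0^i)$. So they converge to
$(y_i^*,u_i^*)$ on $[0,T]$, and by (H) no switch occurs in $[0,T]$ for large $k$.
Hence $\int_0^TL(y_i^*,u_i^*)\,dt\le V(y_0^i)$ for every $T$, and $u_i^*$ attains
the infimum.
\end{rem}

\end{document}
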